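# Exact Binary Quadratic Maximization in a Random Field, with Application to the Correction of Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mutual consistency check of Bhadra and Hein corrects noisy labels by maximizing a quadratic form over sign vectors with prescribed numbers of flips. Their Spannogram algorithm is exact only at low rank. We show that the rank restriction disappears once the linear term of the objective is random. For any symmetric matrix $Q$ and a Gaussian linear term of known mean and variance $\sigma^2$, we list all local optima, and hence find the global one, with high probability in time $(n+n\|Q\|/\sigma)^{O(\kappa+1)}$. In the unconstrained case $\kappa=\|Q\|_F^2/\sigma^2$. For a kernel matrix, with a fixed number of cardinality constraints, $\kappa$ is its effective dimension at level $\sigma$. Thus an arbitrarily weak random field of fixed relative strength makes dense binary quadratic programs exactly solvable in polynomial time. The exponent is optimal for listing. Under the randomized exponential time hypothesis it is optimal, up to a logarithm, for optimization. For bounded kernels we also give an algorithm that never errs and needs no knowledge of the noise distribution.

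*Keywords:* Label Correction, Mutual Consistency, Spannogram Framework, Random Field Ising Model, Smoothed Analysis

## 1. Introduction

Bhadra and Hein [1] clean a training set by flipping a prescribed number of labels in each class, so that the result agrees as well as possible with its own Parzen window classifier. They give two algorithms for this problem, called **LND**. Sequential linearization is fast but may stop at a poor fixed point. The Spannogram searches the span of the top eigenvectors, with an error controlled by the first discarded eigenvalue. In their experiments they also run the first method from the output of the second.

This suggests a question. How many eigenvectors must be searched before a local iteration can finish the job exactly? Without further assumptions no truncation is safe, because an arbitrarily small spectral tail can encode an NP-hard problem.

We answer the question when every example has its own random cost of being flipped. Such costs can come from the confidence scores of annotators, or can be added deliberately. The kernel, the data, the observed labels and the expert set remain arbitrary. It then suffices to search the eigenvectors whose eigenvalues exceed a constant multiple of the noise level. For the rest, a noisy version of sequential linearization runs for $O(\log n)$ rounds and reaches *every* fixed point with probability $n^{-O(\kappa+1)}$.

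For kernels bounded by one, with noise $\sigma$ on the scale of the Parzen scores, the running time is $(n/\sigma)^{O(1/\sigma)}$ in any dimension and at any bandwidth. The result does not require positive semi-definiteness. It gives the exact ground state of any Ising model in a Gaussian random field, with exponent $O(1+\|Q\|_F^2/\sigma^2)$. The main statement is Theorem 2, and Theorem 3 gives the lower bounds.

## 2. Related Work

Convex quadratic maximization of fixed rank is solved exactly by enumerating a hyperplane arrangement [2, 3]. The Spannogram [4] is of this kind, and [5, 6] are recent developments. At higher rank, truncation gives only approximate solutions. The same holds for the approximation schemes for dense problems [7, 8], and for methods whose error is governed by the Frobenius norm [9].

The closest result in form is that of Koehler, Lee and Risteski [10]. They sample from Ising models with few outlying eigenvalues by combining a grid over the outliers with a Markov chain. The rest of the spectrum must be small compared with the *temperature*, so their result does not reach ground states. Here the temperature is zero and the random field takes over its role.

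Exact solutions are known for unconstrained ferromagnets [11], and for dense Max-Cut when every vertex has a large margin at the optimum [12]. In our setting the margins are typically as small as $1/n$. Helmuth, Perkins and Petti [13] use strong random fields for approximate counting on graphs of bounded degree. Beier and Vöcking [14] relate smoothed complexity that is polynomial in $1/\sigma$ to pseudo-polynomial solvability. Theorem 3 rules out such a dependence here. Smoothed analyses of Max-Cut such as [15] perturb the edge weights and find one local optimum.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\lambda_j$ are the eigenvalues of $Q$, and $\phi,\Phi$ are the standard normal density and distribution function. We write $\log^+=\max(0,\log)$, and KL for relative entropy. The letter $C$ denotes absolute constants that may change from line to line. We assume $n\ge2$. Running times count real arithmetic operations, with eigendecomposition and Gaussian sampling available.

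## 3. Mutual Consistency Check with Random Costs

Let $I_1,\dots,I_q$ be disjoint nonempty groups of indices, where $q\ge 0$. Let $\mathcal E\ne\emptyset$ consist of the vectors $\eta\in\{-1,1\}^n$ with a prescribed sum on each group. For a symmetric matrix $Q$ we consider

$$\max_{\eta\in\mathcal E}\ H(\eta)=\tfrac12\langle\eta,Q\eta\rangle+\langle b,\eta\rangle. \tag{1}$$

In **LND** the variables are the $n$ examples not labeled by experts, and $\eta_i=-1$ means that the observed label $y_i$ is flipped. The two groups are the observed classes, and $Q_{ij}=y_iy_jK(\mathbf x_i,\mathbf x_j)/n$. The vector $b$ collects the influence of the expert labels and the flipping costs.

Call $\eta\in\mathcal E$ *stable* if it maximizes $\langle\,\cdot\,,Q\eta+b\rangle$ over $\mathcal E$. These are the fixed points of sequential linearization. Equivalently,

$$\eta_i\,(Q\eta+b-\tau)_i\ge0\quad\text{for all } i, \tag{2}$$

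for some $\tau$ that is constant on each group and zero elsewhere. On each group we may take $\tau$ to be the score $(Q\eta+b)_i$ of one member, which we call the *pivot*.

**Lemma 1.** *Suppose $Q_{ii}\ge0$ for ungrouped $i$, and $Q_{ii}+Q_{jj}\ge2Q_{ij}$ for $i,j$ in a common group. If no feasible flip or swap improves $\eta$, then $\eta$ is stable. In particular, every solution of (1) is stable.*

*Proof.* Put $g=Q\eta+b$. Flipping an ungrouped $i$ changes $H$ by $2Q_{ii}-2\eta_ig_i$, so $\eta_ig_i\ge0$. Swapping $\eta_i=1$ and $\eta_j=-1$ within a group changes $H$ by $2(g_j-g_i)+2(Q_{ii}+Q_{jj}-2Q_{ij})$, so $g_i\ge g_j$. □

The hypothesis holds if $Q$ is positive semi-definite (PSD). It can always be arranged, since the diagonal only adds a constant to $H$: use diagonal $0$ if $q=0$, and $\max_{i\ne j}|Q_{ij}|$ otherwise.

For a noise level $\sigma>0$, set $N=n(1+\|Q\|/\sigma)$ and

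$$\kappa=\begin{cases}\sum_j\min(1,\lambda_j/\sigma)&\text{if $Q$ is PSD},\\[2pt] \|Q\|_F^2/\sigma^2+\sum_i|Q_{ii}|/\sigma&\text{otherwise.}\end{cases} \tag{3}$$

For PSD matrices the first expression never exceeds the second. It is within a factor of two of the effective dimension $\operatorname{tr}Q(Q+\sigma I)^{-1}$.

## 4. Algorithms

In the constructions and proofs we divide $Q$ and $b$ by $\sigma$, so that the noise level is one.

### 4.1. Removing the large eigenvalues

Fix $\epsilon\in(0,1/2]$. Let $L$ be the part of the spectral decomposition of $Q$ with $|\lambda_j|>\epsilon/2$, and let $r$ be its rank. Let $B$ be the off-diagonal part of $Q-L$, and put $d_i=|(Q-L)_{ii}|+1/n$. Then $\|B\|\le\epsilon$ and $1/n\le d_i\le1$. Call a sign vector $\eta$ *admissible for $b$* if

$$\eta_i(b+B\eta)_i\ge-d_i\quad\text{for all } i. \tag{4}$$

**Lemma 2.** *One can construct from $Q$ a set $\mathcal G$ of $N^{O(r)}$ vectors with the following property. If $\eta,\tau$ satisfy (2) and $\|\tilde\tau-\tau\|_\infty\le 1/(2n)$, then $\eta$ is admissible for $b+z-\tilde\tau$ for some $z\in\mathcal G$.*

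*Proof.* The vector $L\eta$ lies in an $r$-dimensional ball of radius $\sqrt n\|Q\|$. Take a grid that approximates every point of this ball within $1/(2n)$, and substitute $Q\eta=L\eta+B\eta+\operatorname{diag}(Q-L)\eta$ in (2). □

We call $z-\tilde\tau$ an *offset*. It remains to list the admissible vectors for each offset and to keep the stable ones.

### 4.2. Interval propagation

For bounded kernels, a sufficiently large $r$ makes the absolute row sums of $B$ small. A deterministic procedure then suffices.

**Algorithm 1** Propagation

> **Input:** $B$, $d$, a vector $b$, and signs for the pivots.
> **Initialization:** $s$ has the given signs on the pivots and is $0$ on the set $U$ of all other indices.
> **while** some $i\in U$ has $|(b+Bs)_i|>d_i+\sum_{j\in U}|B_{ij}|$: take the least such $i$, set $s_i=\operatorname{sign}(b+Bs)_i$, and remove $i$ from $U$.
> **Output:** all $2^{|U|}$ completions of $s$ to a sign vector.

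**Theorem 1.** *Let $Q$ be PSD with $Q_{ii}\le1/n$, and let $0<\sigma\le1$. There is a deterministic algorithm that, given $Q,\mathcal E,b,\sigma$, always lists all stable vectors. If the $b_i$ are independent with densities at most $1/\sigma$, its expected running time is $(n/\sigma)^{O(q+1/\sigma^2)}$.*

*Proof.* After rescaling, $Q_{ii}\le1/(\sigma n)$. Take $\epsilon=\sigma/288$. Then $r\le576/\sigma^2$ and $\sum_i d_i\le1+1/\sigma$. Since $Q-L$ is PSD,

$$\sum_jB_{ij}^2\le\big((Q-L)^2\big)_{ii}\le\tfrac\epsilon2Q_{ii}\le\frac1{576n}.$$

So the matrix $M_{ij}=4|B_{ij}|$ has row and column sums at most $1/6$, and $\|M\|_F\le1/6$.

Enumerate $z\in\mathcal G$, the pivots and their signs. On a group with pivot $i$, let $\tilde\tau-b_i$ range over the multiples of $1/n$ of absolute value at most $\sqrt n\|Q\|+1$. Run Algorithm 1 on each $b+z-\tilde\tau$. By induction, any admissible vector with the given pivot signs agrees with $s$ outside $U$. Hence by Lemma 2 every stable vector is listed. There are $N^{O(r+q)}$ runs.

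Fix one run and condition on the $b_i$ of the pivots. Suppose the final set $U$ equals $J$. Then the run coincides with the run that never selects an element of $J$, and that run does not depend on $b_J$. At its end, each $b_i$ with $i\in J$ must lie in a specified interval of length $2(d_i+\sum_{j\in J}|B_{ij}|)$. Therefore

$$\mathbb E\,2^{|U|}\le\sum_J\prod_{i\in J}\Big(4d_i+\sum_{j\in J}M_{ij}\Big).$$

Expand the products. In each term, every $i\in J$ is either a root, of weight $4d_i$, or points to some $j\in J$, with weight $M_{ij}$. Each component is a rooted tree, or a cycle of length at least two with trees attached.

The trees that can hang from a given vertex $j$ have total weight at most $2$. This follows by induction on depth from $\prod_i(1+2M_{ij})\le e^{1/3}<2$. So all possible components have total weight at most

$$8\sum_id_i+\sum_{k\ge2}\operatorname{tr}(2M)^k\le8\sum_id_i+1.$$

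The sum over all collections of components is at most the exponential of this, which is $e^{O(1/\sigma)}$. □

### 4.3. Annealed linearization

The argument above ignores cancellation in $B$. It fails for a general dense matrix, and it gives the wrong exponent for kernels. From now on $\epsilon$ is a sufficiently small absolute constant. We absorb the offset into $b$ and assume $b\sim\mathcal N(\mu,I)$.

Let $w_t=2^{-t}$ and $T=\lfloor\log_2n\rfloor$. Coordinate $j$ is *active* in round $t$ if $w_t\ge d_j$. Let $f$ be the odd function that is $0$ on $[0,1]$, linear on $[1,2]$, and equal to $4$ on $[2,\infty)$.

**Algorithm 2** Annealed linearization

> **Input:** $B$, $d$, $b$, and correction vectors $\beta^0,\dots,\beta^T$.
> **Initialization:** $s^0$ is uniform in $\{-1,1\}^n$, and $S_j^+=S_j^-=0$ for all $j$.
> **for** $t=0,\dots,T$:
> 1. Compute $\hat u^t=b+B(s^t+\beta^t)$.
> 2. For each active $j$, draw $\zeta_j^t\sim\mathcal N(f(\hat u_j^t/w_t),1)$ and update $S_j^\pm\leftarrow\max(0,S_j^\pm\pm\zeta_j^t-1)$.
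> 3. For each active $j$, set $s_j^{t+1}=1$ if $S_j^+\ge S_j^-$, and $s_j^{t+1}=-1$ otherwise. For inactive $j$, set $s_j^{t+1}=s_j^t$.
>
> **Output:** $s^{T+1}$.

The corrections come from a product model. For $h_j\in\mathbb R$, let $R_j$ be the law on pairs $(\eta_j,u_j)\in\{-1,1\}\times\mathbb R$ with density

$$Z_j^{-1}\,\phi(u_j-h_j)\,\mathbf 1[\eta_ju_j\ge-d_j].$$

Here $1\le Z_j\le1+d_j$, and the density of $u_j$ is at most $2\phi(u_j-h_j)<1$. The mean of $\eta_j$ is

$$m_j(h_j)=\frac{\Phi(d_j+h_j)-\Phi(d_j-h_j)}{\Phi(d_j+h_j)+\Phi(d_j-h_j)},$$

which is $2$-Lipschitz. By contraction, $h=\mu+Bm(h)$ has a unique solution. Fix it and put $R=\bigotimes_jR_j$.

Given $(\eta,u)$, the *ideal run* is Algorithm 2 with every $\hat u^t$ replaced by $u$. Its coordinates evolve independently. If $j$ is inactive in round $t$, set $\beta_j^t=0$. Otherwise let $\beta_j^t$ be any number with

$$|\beta_j^t-\mathbb E(\eta_j-s_j^t)|\le1/n, \tag{5}$$

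where the expectation is over $R_j$ and the ideal run. These numbers do not depend on $b$. They can be found by iterating the contraction and simulating single coordinates. The time is polynomial in $n$ and in the logarithm of the inverse failure probability.

**Similarity with other algorithms:** The grid of Section 4.1 follows [4, 10]. The expansion in Theorem 1 resembles the live-edge description of threshold processes [16]. Driving a process by a noisy estimate of its own target is the idea of algorithmic stochastic localization [17]. The counters $S^\pm$ are Page's cumulative sums [18]. They make clear coordinates increasingly reliable, while any single round carries only bounded information about each coordinate.

## 5. Exactness Guarantees

The proof has two parts. First we show that, on average over $b$, the admissible vectors and their fields $u=b+B\eta$ are dominated by the product law $R$. Then we show that Algorithm 2 finds a target drawn from $R$. The tail bound there is strong enough to cover all admissible vectors at once.

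The first part starts from the classical first-moment count of metastable states [19] and uses the decoupling argument of [20].

**Lemma 3.** *For every function $\psi\ge0$,*

$$\mathbb E_b\sum_{\eta\text{ admissible}}\psi(\eta,b+B\eta)\le e^{C(\|B\|_F^2+\sum_jd_j)}\,(\mathbb E_R\psi^2)^{1/2}.$$

*Proof.* For each $\eta$, substitute $u=b+B\eta$. With $G=u-h$ and $\bar\eta=\eta-m(h)$ we have $b-\mu=G-B\bar\eta$. So the left side equals

$$\Big(\prod_jZ_j\Big)\,\mathbb E_R\Big[\psi\, e^{\langle G,B\bar\eta\rangle-\|B\bar\eta\|^2/2}\Big].$$

Put $\gamma=\mathbb E_RG$ and $\bar G=G-\gamma$. Only the strip $|u_j|\le d_j$ is counted twice by $R_j$, so $|\gamma_j|\le d_j$. By two applications of Cauchy–Schwarz it suffices to bound $\mathbb E e^{4\langle\gamma,B\bar\eta\rangle}$ and $\mathbb E e^{4\langle\bar G,B\bar\eta\rangle}$. The first is at most $e^{8\|B\gamma\|^2}\le e^{8\sum_jd_j}$ by Hoeffding's lemma.

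For the second, let $J$ be a uniformly random set of indices, and let $B_J$ keep the entries of $B$ in $J\times J^c$. Since $B$ has zero diagonal, $B=4\mathbb E_JB_J$. By Jensen's inequality it suffices to bound $\mathbb E e^{16\langle\bar G,B_J\bar\eta\rangle}$ for each $J$. The variables that occur in this form are independent, centered and sub-Gaussian with an absolute constant. Replace one side and then the other by constant multiples of standard Gaussian vectors $g,g'$. This can only increase the expectation. Finally, for any matrix $A$ with $\|A\|^2\le1/2$,

$$\mathbb E e^{\langle g,Ag'\rangle}=\det(I-A^TA)^{-1/2}\le e^{\|A\|_F^2}. \tag{6}$$

For small $\epsilon$ this applies with $A=CB_J$. □

The next two lemmas concern a single coordinate of the ideal run, so we drop the index $j$. Put $\bar u=\min(1,|u|)$. For $\Gamma\ge d$ define

$$\mathcal A_\Gamma=\{s^t=\eta\text{ for all }t\le T+1\text{ with }w_t<\Gamma\},\qquad \ell_\Gamma=-\log \Pr(\mathcal A_\Gamma\mid\eta,u).$$

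Since $w_{T+1}<1/n\le d$, the output is correct on $\mathcal A_\Gamma$.

**Lemma 4.** *If $\eta u\ge-d$, then*

*(a) $\Pr(s^t\ne\eta\mid\eta,u)\le Cw_t^2/\bar u^2$ for every active round $t$;*

*(b) $\Pr(\mathcal A_\Gamma^c\mid\eta,u)\le C\Gamma^2/\bar u^2$;*

*(c) $\ell_\Gamma\le C+C\log^+(\Gamma/|u|)$.*

*Proof.* Let the active rounds be $0,\dots,t_1-1$, so that $s^t$ is constant from $t_1$ on. In an active round $l$ the signal $\eta f(u/w_l)$ is nonnegative, because $\eta u<0$ implies $|u|\le d\le w_l$. If $2w_l\le|u|$, the signal equals $4$ and we call the round *full*.

Let $t\le t_1$, and suppose that the last $k$ rounds before $t$ are full. Each counter is the largest suffix sum of its increments. The counter of sign $\eta$ is at least an $\mathcal N(3k,k)$ variable, so it is at most $k$ with probability at most $e^{-2k}$. The increments of the other counter are dominated by independent variables $Y\sim\mathcal N(-1,1)$, and $\mathbb Ee^{2Y}=1$. By Doob's inequality that counter is at least $k$ with probability at most $e^{-2k}$. Thus

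$$\Pr(s^t\ne\eta\mid\eta,u)\le2e^{-2k}. \tag{7}$$

We can take $k$ with $2^{-k}\le4w_t/\bar u$. This proves (a) for all $t\le t_1$. Let $t_0\le t_1$ be the first index with $w_{t_0}<\Gamma$. Summing over $t_0\le t\le t_1$ proves (b).

For (c), modify the run by starting at $s^0=\eta$ and using signal $4$ in all active rounds $l\ge t_0-1$. By (7), the modified run satisfies $\mathcal A_\Gamma$ with probability at least $1-\sum_{k\ge1}2e^{-2k}>1/2$. Only rounds with $|u|/2<w_l<2\Gamma$ were changed, and each adds at most $8$ to the relative entropy. So the relative entropy of the modified run with respect to the ideal one is at most $C+C\log^+(\Gamma/|u|)$. By data processing it is at least $\ell_\Gamma/2-\log2$. □

Write $\xi^t=\eta-s^t-\beta^t$ and $\omega^t=\max(w_t,|u|)^{-2}$. Since $u$ has density at most one under $R_j$,

$$\mathbb E\,\omega^t\le4/w_t,\qquad\mathbb E\min(1,x^2/\bar u^2)\le Cx\quad(x>0). \tag{8}$$

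Together with Lemma 4(a) and (5), this gives $|\beta^t|\le Cw_t$ for all $t\le T$.

**Lemma 5.** *There are absolute constants $\lambda,C_0>0$ with the following property. For $t=0,\dots,T$ let $D_t\ge0$ and $|p_t|\le\theta_t$, and put*

$$\Gamma=d+\sum_t(D_t/w_t+w_t\theta_t^2).$$

*Draw $(\eta,u)$ from $R_j$, and then draw the ideal run conditioned on $\mathcal A_\Gamma$. Then $\mathbb Ee^{\lambda X}\le e^{C_0\Gamma}$, where*

$$X=\ell_\Gamma+\sum_t\min(1,4\omega^tD_t)+\sum_t\big(p_t\xi^t+\theta_t^2(\xi^t)^2\big).$$

*Proof.* Write $X=X_1+X_2+X_3$. Here $X_1$ consists of the first two terms, and $X_2$, $X_3$ are the parts of the last sum with $w_t<\Gamma$ and $w_t\ge\Gamma$. We use $D_t\le\Gamma w_t$ and $\theta_t\le\sqrt{\Gamma/w_t}$.

*The term $X_1$.* We have $\omega^tD_t\le\min(\Gamma/w_t,\Gamma w_t/u^2)$. The rounds with $w_t\ge\Gamma$ or $w_t\le u^2/\Gamma$ therefore contribute two bounded geometric series. Each other round contributes at most one. With Lemma 4(c), this gives

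$$0\le X_1\le C+C\log^+(\Gamma/|u|).$$

On $\{|u|\ge\Gamma\}$ both $X_1$ and $\ell_\Gamma$ are bounded. There $e^{2\lambda X_1}-1\le CX_1$ and $\ell_\Gamma\le C\Pr(\mathcal A_\Gamma^c\mid\eta,u)$. By Lemma 4(b) and (8), this region contributes at most $C\Gamma$ to $\mathbb E(e^{2\lambda X_1}-1)$. On $\{|u|<\Gamma\}$ we have $e^{2\lambda X_1}\le C(\Gamma/|u|)^{1/2}$ for small $\lambda$, and this integrates to at most $C\Gamma$. Hence $\mathbb Ee^{2\lambda X_1}\le1+C\Gamma$.

*The term $X_2$.* In these rounds the conditioning gives $\xi^t=-\beta^t$. So, deterministically,

$$X_2\le C\sum_{w_t<\Gamma}\big(\sqrt{\Gamma w_t}+\Gamma w_t\big)\le C\Gamma.$$

*The term $X_3$.* These rounds are active, and over them $\theta_t\le1$ and $\sum_t\theta_t\le4$. As $|\xi^t|\le5$, we get $|X_3|\le6\sum_t\theta_t|\xi^t|\le C$.

First omit the conditioning. Then $|\mathbb E\xi^t|\le1/n\le\Gamma$ by (5), and $\mathbb E|\xi^t|\le Cw_t$. Consequently $\mathbb EX_3\le C\Gamma$. Using $\min(w_t,w_{t'})=2^{-|t-t'|/2}\sqrt{w_tw_{t'}}$, we also get

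$$\mathbb EX_3^2\le C\sum_{t,t'}\theta_t\theta_{t'}\min(w_t,w_{t'})\le C\sum_tw_t\theta_t^2\le C\Gamma.$$

By Lemma 4(b) and (8), the conditioning changes the joint law by at most $C\Gamma$ in total variation. Since $X_3$ is bounded, both estimates persist, and $\mathbb Ee^{2\lambda X_3}\le1+C\Gamma$.

Cauchy–Schwarz combines the three bounds. □

Let $\pi(\eta,u)$ be the probability that Algorithm 2 outputs $\eta$ on input $b=u-B\eta$. On this input

$$\hat u^t=u-B\xi^t.$$

In round $t$ only a fraction $O(w_t)$ of the coordinates are wrong, so $\|B\xi^t\|^2$ is typically $O(w_t\|B\|_F^2)$. The sensitivity $\omega^t$ of a coordinate to this error is $O(1/w_t)$ on average. Thus each round should cost $O(\|B\|_F^2)$ in relative entropy.

This cost has heavy tails, however. The next proof removes them by conditioning the dangerous coordinates to be correct. It finds these coordinates by a Lindeberg replacement, in the spirit of the deletion method [21].

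**Lemma 6.** *There is an absolute constant $c>0$ such that*

$$\mathbb E_R\,\pi^{-2c}\le\exp\Big(C\|B\|_F^2\log n+C\sum_jd_j\Big).$$

*Proof.* Put $a=2C_0/\lambda$, and assume $a^2\epsilon^2\le1/2$. For $j=1,\dots,n$ in turn, we choose $\Gamma_j\ge d_j$ using the earlier coordinates. We then draw $(\eta_j,u_j)$ from $R_j$, and draw the whole ideal run of coordinate $j$ conditioned on $\mathcal A_{\Gamma_j}$. Finally we choose weights $\alpha_j^t\in\{0,\omega_j^t\}$. Write $\ell_j$ for the resulting value of $\ell_{\Gamma_j}$.

*Step 1: a potential.* After $j$ coordinates have been drawn, define for each round

$$V_j^t=\log\mathbb E\,e^{\langle g,Bg'\rangle}.$$

The expectation is over independent auxiliary variables:

- for $i\le j$, $g_i\sim\mathcal N(0,\alpha_i^t)$ and $g_i'=\xi_i^t$;
- for $i>j$, $g_i\sim\mathcal N(0,a/w_t)$ and $g'_i\sim\mathcal N(0,aw_t)$.

By (6) and direct integration,

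$$V_0^t\le a^2\|B\|_F^2,\qquad V_n^t=\tfrac12\sum_i\alpha_i^t(B\xi^t)_i^2. \tag{9}$$

*Step 2: replacing one coordinate.* Fix $j$ and $t$, and assume inductively that $V_{j-1}^t<\infty$. As $B_{jj}=0$, we can write

$$\langle g,Bg'\rangle=W+g_jY+g_j'Y',$$

where $W$ is quadratic and $Y,Y'$ are affine in the other auxiliary variables. The convex function $F(x,x')=\log\mathbb Ee^{W+xY+x'Y'}$ is finite almost everywhere, hence everywhere. The law of the other variables tilted by $e^W$ is Gaussian. Under that law put

$$\nu=\mathbb EY,\qquad D_t=\mathbb EY^2,\qquad p_t=\mathbb EY',\qquad\theta_t^2=\mathbb EY'^2.$$

Then

$$F(x,x')=F(0,0)+\nu x+p_tx'+\tfrac12\operatorname{Var}(xY+x'Y').$$

To bound $V_{j-1}^t$ from below, integrate $e^F$ against $\mathcal N(0,a/w_t)\otimes\mathcal N(0,aw_t)$. Absorb the linear part into a shift of the means, and apply Jensen's inequality to the nonnegative quadratic part. This gives

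$$V_{j-1}^t\ge F(0,0)+\tfrac a2\big(D_t/w_t+w_t\theta_t^2\big). \tag{10}$$

Define $\Gamma_j$ from these numbers as in Lemma 5. After drawing coordinate $j$, set $\alpha_j^t=\omega_j^t$ if $\omega_j^tD_t\le1/4$, and $\alpha_j^t=0$ otherwise.

For an upper bound, put $v=\operatorname{Var}Y$ and use $\frac12\operatorname{Var}(xY+x'Y')\le vx^2+\theta_t^2x'^2$. If $x\sim\mathcal N(0,\alpha)$ with $\alpha D_t\le1/4$, then

$$\log\mathbb Ee^{\nu x+vx^2}=-\tfrac12\log(1-2\alpha v)+\frac{\alpha\nu^2}{2(1-2\alpha v)}\le2\alpha D_t.$$

Hence $V_j^t$ is finite, and

$$V_j^t+\mathbf 1[\alpha_j^t=0]\le F(0,0)+\min(1,4\omega_j^tD_t)+p_t\xi_j^t+\theta_t^2(\xi_j^t)^2. \tag{11}$$

*Step 3: an exponential moment.* Let

$$\Psi_j=\sum_tV_j^t+\sum_{i\le j}\Big(\ell_i+\sum_t\mathbf 1[\alpha_i^t=0]\Big).$$

By (10) and (11), $\Psi_j-\Psi_{j-1}\le X-\frac a2(\Gamma_j-d_j)$, with $X$ as in Lemma 5. By that lemma and the choice of $a$, the conditional expectation of $e^{\lambda(\Psi_j-\Psi_{j-1})}$ given the earlier coordinates is at most $e^{C_0d_j}$. Therefore

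$$\mathbb Ee^{\lambda\Psi_n}\le\exp\Big(\lambda(T+1)a^2\|B\|_F^2+C_0\sum_jd_j\Big). \tag{12}$$

*Step 4: comparison with the algorithm.* In our construction $(\eta,u)$ has law $R$. Condition on it, and consider three laws of $(s^0,\zeta)$:

- $P$, the law of the construction;
- $P_0$, the law of the ideal run;
- $P_1$, the law of Algorithm 2 on input $u-B\eta$.

The density $dP/dP_0$ is $\prod_j\mathbf 1[\mathcal A_{\Gamma_j}]e^{\ell_j}$. So $\mathrm{KL}(P\|P_0)=\mathbb E_P\sum_j\ell_j$. Under $P$ the output is always $\eta$, so $-\log\pi\le\mathrm{KL}(P\|P_1)$.

For active pairs $(j,t)$ put

$$\Delta_j^t=f(u_j/w_t)-f(\hat u_j^t/w_t),\qquad \chi_j^t=\zeta_j^t-f(u_j/w_t).$$

Then

$$\log\frac{dP_0}{dP_1}=\sum\big(\Delta\chi-\tfrac12\Delta^2\big)+\sum\Delta^2.$$

Under $P_0$ the $\chi_j^t$ are independent standard normals, and $\Delta^t$ is bounded and determined before round $t$. So the exponential of the first sum has $P_0$-mean one. By the variational formula for relative entropy, the $P$-mean of that sum is at most $\mathrm{KL}(P\|P_0)$. Hence

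$$-\log\pi\le\mathbb E_P\Big[2\sum_j\ell_j+\sum\Delta^2\Big]. \tag{13}$$

We claim that

$$(\Delta_j^t)^2\le256\min\big(1,\omega_j^t(B\xi^t)_j^2\big).$$

Always $|\Delta_j^t|\le8$. If $|u_j|\le4w_t$, use that $f$ is $4$-Lipschitz. Otherwise $\Delta_j^t=0$ unless $|(B\xi^t)_j|\ge|u_j|/2$. This proves the claim.

The minimum in the claim is at most $\mathbf 1[\alpha_j^t=0]+\alpha_j^t(B\xi^t)_j^2$. So (9) and (13) give $-\log\pi\le512\,\mathbb E_P\Psi_n$. Jensen's inequality and (12) prove the lemma with $c=\lambda/1024$. □

**Theorem 2.** *Let $Q$ be any symmetric matrix, let $\mu\in\mathbb R^n$ and $\delta\in(0,1)$, and let $b\sim\mathcal N(\mu,\sigma^2I)$. There is a randomized algorithm that, given $Q,\mathcal E,\mu,\sigma,\delta$ and $b$, runs in time*

$$N^{O(\kappa+q+1)}\,\delta^{-O(1)}$$

*and with probability at least $1-\delta$ lists all stable vectors. Under the hypothesis of Lemma 1, the list then contains every local optimum and every exact solution of (1). The implied constants are absolute.*

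*Proof.* Rescale to $\sigma=1$ and apply Section 4.1.

If $Q$ is PSD, then $r\le2\kappa/\epsilon$, and both $\|B\|_F^2$ and $\operatorname{tr}(Q-L)$ are at most $\kappa$. Otherwise $r\le4\kappa/\epsilon^2$, $\|B\|_F^2\le\kappa$, and

$$\sum_i|L_{ii}|\le\sum_{|\lambda_j|>\epsilon/2}|\lambda_j|\le2\kappa/\epsilon.$$

In both cases $r+\|B\|_F^2+\sum_i d_i=O(\kappa+1)$.

With probability at least $1-\delta/4$ we have $\|b-\mu\|_\infty\le\rho$, where $\rho=\sqrt{2\log(8n/\delta)}$. In that case the score of a pivot $i$ is within $\sqrt n\|Q\|+\rho$ of $\mu_i$. So on each group we let $\tilde\tau$ range over the multiples of $1/n$ within $\sqrt n\|Q\|+\rho+1$ of some $\mu_i$. The resulting family of offsets does not depend on $b$. Since $x^q\le q!\,e^x$ and $q\le n$, its size is $N^{O(\kappa+q+1)}\delta^{-O(1)}$. By Lemma 2, every stable vector is admissible for one of these offsets.

Compute corrections (5) for each offset, with total failure probability at most $\delta/4$. Apply Lemma 3 with $\psi=\pi^{-c}$, then Lemma 6 and Markov's inequality. With probability at least $1-\delta/4$,

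$$\sum_{\text{offsets}}\ \sum_{\eta\text{ admissible}}\pi^{-c}\le\Lambda,\qquad\Lambda=N^{O(\kappa+q+1)}\delta^{-O(1)}.$$

On this event there are at most $\Lambda$ admissible pairs, and each has $\pi\ge\Lambda^{-1/c}$. Run Algorithm 2 independently $\lceil\Lambda^{1/c}\log(4\Lambda/\delta)\rceil$ times for each offset. The probability of missing any pair is at most $\delta/4$. Return the outputs that are stable. □

**Corollary 1.** *Let $0<\sigma\le1$ and $b\sim\mathcal N(\mu,\sigma^2I)$ with $\mu$ given. With probability at least $1-1/n$, problem (1) can be solved exactly within the following times.*

1. *For **LND** with any PSD kernel satisfying $K(\mathbf x,\mathbf x)\le1$: time $(n/\sigma)^{O(1/\sigma)}$.*
2. *For any $Q$ with $|Q_{ij}|\le1/n$ and a fixed number of groups: time $(n/\sigma)^{O(1/\sigma^2)}$. This includes Max-Cut, Minimum Bisection and Densest $k$-Subgraph on arbitrary unweighted graphs, with Gaussian vertex weights of standard deviation $\sigma n$ added to the objective.*
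3. *For $q=0$ and couplings in $[-1/D,1/D]$ on any graph of maximum degree $D$: time $(n/\sigma)^{O(1+n/(\sigma^2D))}$.*

*Proof.* Choose the diagonal as described after Lemma 1 in the last two cases. Then $\|Q\|\le1$ in all three. The respective bounds on $\kappa$ are $1/\sigma$, $2/\sigma^2$ and $n/(\sigma^2D)$. □

## 6. Lower Bounds

The following bounds hold for either expression in (3).

**Theorem 3.** *Let $\sigma=1$, $\mu=0$ and $q=0$.*

*(a) For every $k$ there are PSD matrices of size $n=km$ for which both expressions in (3) are $\Theta(k)$, and which have at least $m^{k/400}$ stable vectors with probability tending to one as $m\to\infty$.*

*(b) Assume the randomized exponential time hypothesis. Then no algorithm solves (1) with probability at least $1/2$ in time $2^{o(\kappa)}\operatorname{poly}(n)$, even for PSD matrices with $\|Q\|\le3$.*

*Proof.* (a) Take $k$ diagonal blocks $(\alpha/m)\mathbf 1\mathbf 1^T$ of size $m$, where $\alpha=\sqrt{\pi/2}$. In one block put

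$$x_j=\alpha(2j-m)/m,\qquad X_j=|\{i:b_i+x_j>0\}|-j\qquad(0\le j\le m).$$

Each zero of $X$ gives a different stable vector of the block. Since $X_0\ge0\ge X_m$ and all steps are at least $-1$, there is a first zero $j_0$.

We have $\mathbb EX_j=m(\Phi(x_j)-\frac12-\phi(0)x_j)$, whose absolute value is of order $m|x_j|^3$. By Hoeffding's inequality, $|j_0-m/2|\le m^{0.9}$ with probability $1-o(1)$.

Condition on the history up to $j_0$. The $m-j_0$ uncounted $b_i$ are independent normals conditioned to be at most $-x_{j_0}$. Their counts in the next $l=\lfloor m^{0.01}\rfloor$ intervals are multinomial, with means $1+O(m^{-0.1})$. These counts are within $o(1)$ in total variation of independent Poisson(1) variables. So $X$ follows a centered aperiodic walk of finite variance for $l$ steps, and it has at least $l^{1/3}$ zeros with probability $1-o(1)$. The counts multiply over the blocks.

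(b) Under the hypothesis, Max-Cut on $k$ vertices has no randomized $2^{o(k)}$ algorithm, by sparsification [22] and the standard linear-size reductions. Given a graph with adjacency matrix $A$, put $\gamma=k^{-10}$, $m=k^{30}$ and

$$Q=(2I-\gamma A)\otimes\mathbf 1\mathbf 1^T/m.$$

This matrix is PSD with norm at most $3$, and both expressions in (3) are $\Theta(k)$.

Let $x_v$ be the mean of $\eta$ on block $v$. For given means, the best $\eta$ puts its positive signs on the largest $b_i$ of each block. The empirical distribution of a block has expected Wasserstein distance $O(m^{-1/2})$ from $\mathcal N(0,1)$. So with probability $1-o(1)$, uniformly in $x$, the best value of $H/m$ is

$$\sum_v\varphi(x_v)-\gamma\sum_{\text{edges }vv'}x_vx_{v'}+O(k^{-12}),\qquad \varphi(x)=x^2+2\phi\big(\Phi^{-1}(\tfrac{1+x}2)\big).$$

The function $\varphi$ is even. Its derivative $2x-\Phi^{-1}(\frac{1+x}2)$ is strictly concave on $[0,1)$, vanishes at $0$ with positive slope, and tends to $-\infty$. Hence $\varphi$ has exactly two maximizers $\pm x^*\ne0$, and both are nondegenerate.

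The edge term is $O(k^{-8})$, so every optimum has $|x_v|=x^*+O(k^{-4})$ for all $v$. Its edge term is therefore

$$-\gamma(x^*)^2\sum_{\text{edges }vv'}\operatorname{sign}(x_vx_{v'})+O(k^{-12}).$$

If these signs were not a maximum cut, the means nearest to $\pm x^*$ along a maximum cut would gain at least $2\gamma(x^*)^2-O(k^{-12})>0$. So an exact solution of (1) yields a maximum cut. □

## 7. Conclusion

In a Gaussian random field, the cost of exact binary quadratic maximization is governed by the size of the spectrum relative to the noise. A search over the large eigenvalues, followed by annealed linearization, finds every local optimum, and the exponent cannot be improved for this task. In particular, the mutual consistency check with random costs is exactly solvable in polynomial time for every bounded PSD kernel and every fixed noise level.

The guarantees concern the objective that includes the random costs. They do not assert that its optimum equals the true labeling. Theorem 2 also uses the mean of the field and allows a small probability of error. Theorem 1 removes both restrictions for bounded kernels, at the price of a larger exponent. Whether they can be removed for all matrices remains open.
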